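# Superlinear Convergence of an Inexact Trust-Region Method with Nested Galerkin Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [R. J. Baraldi and D. P. Kouri, *Optimization Letters*, (2024)], a trust-region method for nonsmooth optimization in Hilbert space was shown to converge superlinearly when its models have exact gradients and asymptotically exact curvature. We prove that neither property is needed when the models come from nested, stable Galerkin spaces whose state and adjoint errors meet tolerances of the kind used for global convergence. Suppose that the iterates converge to a point at which a second-order sufficient condition holds and the linearized solution operator is compact, and that the relative subproblem tolerances tend to zero. Then the convergence is q-superlinear, even though the spaces need not become dense. If the tolerances are bounded by a power of the stationarity measure, we obtain explicit rates. For singular values of size $O(j^{-a})$, the error after $k$ iterations is at most $C^k(k!)^{-2a}$, and the exponent $2a$ is sharp. For $d$ optimization variables, the r-order exceeds one and is at least $1+(1+o(1))(\ln d)/d$ as $d\to\infty$. The results cover the reduced-basis method that adds one state and one adjoint snapshot per iteration.

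**Keywords:** Nonsmooth Optimization, Trust Region, Reduced Basis, Inexact Gradients, Superlinear Convergence, Mesh Independence

**MSC Classification:** 49M37, 49M41, 65K10, 65N30, 90C30

## 1 Introduction

We establish convergence rates for the inexact trust-region method of Baraldi and Kouri [1, 2], applied to

$$\min_{x\in X}\; F(x):=f(x)+\phi(x), \tag{1}$$

when its models come from an adaptive discretization of a partial differential equation (PDE). Here, $X$ is a real Hilbert space, $\phi$ is convex with an exactly computable proximity operator, and

$$f(x)=\psi(x)+\mathcal L(x,w(x)),\qquad\text{where}\qquad \nabla_w\mathcal L(x,w(x))=0. \tag{2}$$

In optimal control, $\psi$ is the control cost, $\mathcal L$ is the Lagrangian, and $w$ is the state–adjoint pair. A Galerkin model results from restricting $w$ to a subspace, such as a finite element space or a reduced basis.

The global theory in [1] allows the gradient error to be any fixed multiple of the stationarity measure, capped by a multiple of the radius. The local theory in [2, Th. 3] is more demanding. It requires locally strongly convex models whose gradients are exact at the current iterate and whose curvature is asymptotically exact in every direction. The authors of [2] single out the exact gradient as a requirement that is very hard to remove. Analyses of proximal Newton methods [3–5] likewise use exact gradients, and they assume accurate Hessians or a Dennis–Moré condition.

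Galerkin models offer no such guarantees. This is most evident for trust-region reduced-basis methods [6–11], which build the subspace from PDE solutions computed along the optimization path. These subspaces need not become dense, and the models need not become accurate away from the path, as the experiments in [12] illustrate. The cited analyses concern convergence to stationary points. To our knowledge, they provide no superlinear rate. Adaptive finite elements have also been combined with the method of [1], see [13].

The closest rate results that we know concern eigenvalue optimization. The authors of [14] prove a superlinear rate for a greedy subspace method with one parameter. For several parameters, their proof requires additional eigenvectors at auxiliary points near each iterate. For one parameter and analytic data, the order $1+\sqrt2$ is obtained in [15]. Among methods that use only gradients, quasi-Newton methods converge superlinearly in Hilbert space under compactness assumptions [16], and rates of the form $(Cd/k)^{k/2}$ are known in dimension $d$ [17]. The multipoint secant method has r-order given by the root of $\omega-1=\omega^{-d}$, provided that its iterates remain in general position [18, Sect. 11.3]. For linear equations, Winther [19] derived superlinear rates for the conjugate gradient method from the decay of eigenvalues.

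We consider stable Galerkin spaces that are never coarsened. We assume that the iterates converge to a point $\bar x$ that satisfies a second-order sufficient condition and that $S=w'(\bar x)$ is compact. The step computation, forcing sequence and radius update are specific instances of those allowed in [1, 2], and are stated in Sections 3 and 4. In this setting, we prove the following.

1. If the relative subproblem tolerances tend to zero, then the convergence is q-superlinear, whatever the constants in the discretization tolerances (Theorem 2).
2. Suppose that the subproblem tolerances are bounded by a power of the stationarity measure. If the singular values of $S$ are $O(j^{-a})$, then the error is at most $C^k(k!)^{-2a}$. If $S$ has finite rank, then the r-order exceeds one. Once the iterates stay near $\bar x$, the constants depend only on those in the assumptions and on bounds for the radius (Theorem 3).
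3. The exponent $2a$ cannot be increased, and compactness cannot be dropped (Theorem 4).

These results do not require convexity or second derivatives of $f$ or its models, nor do they require semismoothness or strict complementarity. The rates count outer iterations and do not include the cost of the subproblems.

The proof bounds the error reduction in each step by the product of two factors. Each factor measures how well the current space captures the sensitivity of $w$ along a step. Every step enriches the space with approximately that sensitivity, so products of these factors are bounded by volumes, which the singular values of $S$ control. We borrow several ingredients. One factor comes from an Aubin–Nitsche duality argument. Passing to the closure of nested spaces, and using compactness there, is familiar from adaptive finite elements [20, 21]. Determinant estimates are used for greedy reduced bases in [22], and updating the model at rejected steps is used for the SR1 method in [23].

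Section 2 contains the assumptions and three technical lemmas. Sections 3 and 4 describe the algorithm and the trial steps, and Section 5 contains the convergence analysis. In Section 6, we apply the results to sparse control of a semilinear PDE and to eigenvalue optimization with several parameters.

## 2 Notation and Problem Assumptions

Let $X$ and $W$ be real Hilbert spaces, and let $U\subset X$ be an open ball centered at a point $\bar x\in\operatorname{dom}\phi$. Let $\mathcal Z$ be a family of closed subspaces of $W$ with $W\in\mathcal Z$. Its members are the admissible Galerkin spaces.

**P1** *The function $\phi:X\to(-\infty,+\infty]$ is convex, lower semicontinuous and proper.*

**P2** *The function $\psi$ has a Lipschitz gradient on $U$. For some open convex set $O\subseteq W$, the function $\mathcal L$ has a bounded, Lipschitz second derivative on $U\times O$. For each $Z\in\mathcal Z$, there is a map $w_Z:U\to Z\cap O$ with*

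$$\langle\nabla_w\mathcal L(x,w_Z(x)),z\rangle=0\qquad\forall\,z\in Z,\quad\forall\,x\in U .$$

*With $f_Z(x):=\psi(x)+\mathcal L(x,w_Z(x))$, we have $w=w_W$ and $f=f_W$ on $U$.*

We write $H$ and $B$ for the partial derivatives of $\nabla_w\mathcal L$ with respect to $w$ and $x$ at $(\bar x,w(\bar x))$.

**P3** *There is a constant $\kappa_{\rm stab}$ such that $H$ is invertible with $\|H^{-1}\|\le\kappa_{\rm stab}$ and, for all $Z\in\mathcal Z$ and $x,y\in U$,*

$$\|w_Z(x)-w_Z(y)\|\le\kappa_{\rm stab}\|x-y\|,\qquad \|w(x)-w_Z(x)\|\le\kappa_{\rm stab}\operatorname{dist}(w(x),Z).$$

**P4** *The operator $S:=-H^{-1}B$ is compact. Its $j$th singular value is at most $\sigma_j$, where $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_j\to0$.*

**P5** *There is $\lambda>0$ such that*

$$\langle\nabla f(x),x-\bar x\rangle+\phi(x)-\phi(\bar x)\ge\lambda\|x-\bar x\|^2\qquad\forall\,x\in U.$$

Assumption P3 is the usual stability and quasi-optimality of a Galerkin scheme, and P4 is automatic in finite dimensions. Assumption P5 holds if $\bar x$ is a critical point and $f$ is strongly convex on $U$, as in [2]. It also allows negative curvature in noncritical directions, as we show in Section 6.

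At iteration $k$, the trial point $x_k^+$ is an approximate solution of

$$\min_{x\in X}\;\{m_k(x):=f_k(x)+\phi(x)\}\qquad\text{subject to}\qquad\|x-x_k\|\le\Delta_k. \tag{3}$$

For a fixed $r_0>0$, we set $g_k:=\nabla f_k(x_k)$ and

$$\hat x_k:=\operatorname{Prox}_{r_0\phi}(x_k-r_0g_k),\qquad h_k:=\frac{\|x_k-\hat x_k\|}{r_0},\qquad \Gamma_k:=\langle g_k,x_k-\hat x_k\rangle+\phi(x_k)-\phi(\hat x_k).$$

The inclusion $(x_k-\hat x_k)/r_0-g_k\in\partial\phi(\hat x_k)$ gives $\Gamma_k\ge r_0h_k^2$. Each model is associated with a space $Z_k\in\mathcal Z$, and we impose the following conditions whenever $x_k\in U$.

**M1** *There is $\kappa_{\rm mod}\ge0$ such that $\|\nabla f_k(x)-\nabla f_{Z_k}(x)\|\le\kappa_{\rm mod}\|x-x_k\|^2$ for all $x\in U$.*

**M2** *There is $\kappa_{\rm grad}\ge0$ such that $\|w(x_k)-w_{Z_k}(x_k)\|\le\kappa_{\rm grad}\min\{h_k,\Delta_k\}$.*

Assumption M1 allows $f_k=f_{Z_k}$. It also allows the quadratic Taylor model of $f_{Z_k}$ when the Hessians of these functions are uniformly Lipschitz. Assumption M2 is the gradient tolerance of [1, 2], imposed on the state and adjoint errors. One can enforce it with any reliable error estimator, because $\kappa_{\rm grad}$ need be neither small nor known.

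A constant is called *structural* if it depends only on the radius of $U$, the sequence $\{\sigma_j\}$, the constants in the assumptions of Sections 2–4, and the algorithmic parameters. We write $A\lesssim A'$ if $A\le CA'$ for a structural constant $C$.

Our first lemma shows that the gradient error is of higher order in any direction whose sensitivity is captured by the Galerkin space.

**Lemma 1** *Let P2 and P3 hold, let $Z\in\mathcal Z$, $x,y\in U$ and $v\in X$, and set $\delta:=\operatorname{dist}(w(x),Z)$. Then $f_Z$ has a Lipschitz gradient on $U$ with a structural modulus, and*

$$\|w(y)-w(x)-S(y-x)\|\lesssim(\|x-\bar x\|+\|y-\bar x\|)\|y-x\|, \tag{4}$$

$$|f_Z(x)-f(x)|\lesssim\delta^2,\qquad\|\nabla f_Z(x)-\nabla f(x)\|\lesssim\delta, \tag{5}$$

$$|\langle\nabla f_Z(x)-\nabla f(x),v\rangle|\lesssim\delta\,\big[\operatorname{dist}(Sv,Z)+(\|x-\bar x\|+\delta)\|v\|\big]. \tag{6}$$

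*Proof* Expand $\mathcal L(y,w_Z(y))$ about $(x,w_Z(x))$. The term that is linear in $w_Z(y)-w_Z(x)\in Z$ vanishes by P2, and the remainder is $O(\|y-x\|^2)$ by P3. Hence,

$$\nabla f_Z(x)=\nabla\psi(x)+\nabla_x\mathcal L(x,w_Z(x)).$$

This formula and P3 give the Lipschitz property and the second bound in (5). The first bound in (5) follows by expanding $\mathcal L(x,\cdot)$ about its critical point $w(x)$. Next,

$$0=\nabla_w\mathcal L(y,w(y))-\nabla_w\mathcal L(x,w(x))=B(y-x)+H(w(y)-w(x))+O\big((\|x-\bar x\|+\|y-\bar x\|)\|y-x\|\big),$$

and applying $H^{-1}$ proves (4).

To prove (6), set $z:=w_Z(x)-w(x)$, $r:=\nabla_w\mathcal L(x,w_Z(x))$ and $\epsilon:=(\|x-\bar x\|+\delta)\delta$. Then $\|z\|+\|r\|\lesssim\delta$ and $r\perp Z$. By P2,

$$r=Hz+O(\epsilon)\qquad\text{and}\qquad\nabla f_Z(x)-\nabla f(x)=B^*z+O(\epsilon).$$

Since $B=-HS$ and $H=H^*$, we obtain

$$\langle\nabla f_Z(x)-\nabla f(x),v\rangle=-\langle r,Sv\rangle+O(\epsilon\|v\|).$$

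Finally, $|\langle r,Sv\rangle|\le\|r\|\operatorname{dist}(Sv,Z)$. □

**Lemma 2** *Let P1–P3 and P5 hold. For $x\in U$ and $\xi\in\nabla f(x)+\partial\phi(x)$,*

$$\tfrac\lambda2\|x-\bar x\|^2\le F(x)-F(\bar x)\lesssim\langle\xi,x-\bar x\rangle\qquad\text{and}\qquad F(x)-F(\bar x)\lesssim\|\xi\|^2. \tag{7}$$

*The first inequality holds for every $x\in U$, so $\bar x$ is a local minimizer.*

*Proof* Let $d:=x-\bar x$ and $t\in(0,1]$. Assumption P5 at $\bar x+td$ and the convexity of $\phi$ give

$$\langle\nabla f(\bar x+td),d\rangle+\phi(x)-\phi(\bar x)\ge\lambda t\|d\|^2 .$$

Integrating over $t$ proves the first inequality. Now let $D$ be the left-hand side in P5. The subgradient inequality gives $D\le\langle\xi,d\rangle$, while Lemma 1 and P5 give $F(x)-F(\bar x)\le D+O(\|d\|^2)\lesssim D$. The last inequality follows from the first two. □

The third lemma converts the decay of singular values into a bound on products of distances.

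**Lemma 3** *Let P4 hold and let $J$ be a finite set of integers. For $j\in J$, let $v_j\in X$ be a unit vector, let $Y_j\subseteq W$ be a subspace, and let $y_j\in W$ satisfy $\|y_j-Sv_j\|\le\nu_j$. Suppose that $y_i\in Y_j$ whenever $i<j$. Then*

$$\prod_{j\in J}\big(\operatorname{dist}(Sv_j,Y_j)+\nu_j\big)\le4^{|J|}\,\Pi(J),\qquad\text{where}\qquad\Pi(J):=\max_{I\subseteq J}\;\sigma_1\cdots\sigma_{|I|}\prod_{j\in J\setminus I}\nu_j .$$

*Proof* Let $J'\subseteq J$. The volume $\|\bigwedge_{j\in J'}y_j\|$ is the product of the distances from each $y_j$ to the span of its predecessors. It is therefore at least $\prod_{j\in J'}\operatorname{dist}(y_j,Y_j)$.

Write $y_j=Sv_j+(y_j-Sv_j)$ and expand the exterior product. Horn's inequality [24] states that $S$ multiplies $i$-dimensional volumes by at most the product of its $i$ largest singular values. Moreover, appending a vector multiplies a volume by at most the norm of that vector. Hence,

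$$\prod_{j\in J'}\operatorname{dist}(y_j,Y_j)\le\sum_{I\subseteq J'}\sigma_1\cdots\sigma_{|I|}\prod_{j\in J'\setminus I}\nu_j .$$

The product in the lemma is at most $\prod_{j\in J}(\operatorname{dist}(y_j,Y_j)+2\nu_j)$. Expanding this and using the last inequality gives the upper bound

$$\sum_{I\subseteq J}\sigma_1\cdots\sigma_{|I|}\prod_{j\in J\setminus I}3\nu_j\le4^{|J|}\Pi(J). \qquad\square$$

## 3 Trust-Region Algorithm

We denote the step length by $t_k:=\|x_k^+-x_k\|$, and we set

$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+)\qquad\text{and}\qquad\mathrm{ared}_k:=F(x_k)-F(x_k^+).$$

**A1** *We have $t_k\le\Delta_k$ and, for some $\kappa_{\rm fcd}>0$, $\ \mathrm{pred}_k\ge\kappa_{\rm fcd}\Gamma_k\min\{1,\Delta_k/h_k\}$.*

Since $\Gamma_k\ge r_0h_k^2$, A1 implies the Cauchy decrease condition of [1, 2]. The actual reduction is approximated on a possibly larger space $Z_k^+\in\mathcal Z$ by

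$$\mathrm{cred}_k:=(f_{Z_k^+}+\phi)(x_k)-(f_{Z_k^+}+\phi)(x_k^+).$$

**A2** *The spaces are nested: $Z_k\subseteq Z_k^+\subseteq Z_{k+1}$. There are $\kappa_{\rm obj}\ge0$, $\zeta>1$ and $\theta_k\in(0,t_k^2]$ such that, whenever $x_k,x_k^+\in U$,*

$$\|w(x)-w_{Z_k^+}(x)\|^2\le\kappa_{\rm obj}\min\{\mathrm{pred}_k,\theta_k\}^{\zeta}\qquad\text{for }x\in\{x_k,x_k^+\}.$$

If $x_k$ or $x_k^+$ lies outside $U$, the value of $\mathrm{cred}_k$ plays no role in our analysis. By (5), M2 and A2 with $\theta_k=\min\{1/k,t_k^2\}$ imply, on $U$, the inexactness conditions used for global convergence in [1, 2].

**Algorithm 1** Trust-Region Algorithm with Nested Galerkin Models

**Require:** $x_1\in\operatorname{dom}\phi$, $\Delta_1>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.

For $k=1,2,\ldots$:

1. Choose $Z_k$ and $f_k$ satisfying M1 and M2.
2. Compute $x_k^+$ satisfying A1 and the stopping condition S1 below.
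3. Choose $Z_k^+$ satisfying A2, and set $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$.
4. If $\rho_k<\eta_1$, set $x_{k+1}=x_k$ and choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.
5. If $\eta_1\le\rho_k<\eta_2$, set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}\in[\gamma_2\Delta_k,\Delta_k]$.
6. If $\rho_k\ge\eta_2$, set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}\in[\Delta_k,\max\{\Delta_k,\gamma_3t_k\}]$.

Step 6 follows the common practice of not enlarging the radius after a short step. If $x_k\in U$ and $h_k=0$, then M2 and Lemma 2 give $x_k=\bar x$. We therefore assume that $h_k>0$ for all $k$, so that $\mathrm{pred}_k>0$ and $t_k>0$.

The *snapshot version* of Algorithm 1 is the case

$$f_k=f_{Z_k},\qquad w(x_1)\in Z_1,\qquad w(x_k^+)\in Z_k^+=Z_{k+1}.$$

It evaluates $w$ once per iteration. By P3, it satisfies M1, M2 and A2 with $\kappa_{\rm mod}=\kappa_{\rm grad}=\kappa_{\rm obj}=0$.

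## 4 Trial Step Computation

We require the subproblem solver to reach the boundary or to reduce the model residual.

**S1** *For tolerances $\tau_k\in[0,\frac12]$, the trial point satisfies at least one of*

$$t_k=\Delta_k, \tag{S1.1}$$

$$\|\xi_k\|\le\tau_kh_k\quad\text{for some }\xi_k\in\nabla f_k(x_k^+)+\partial\phi(x_k^+). \tag{S1.2}$$

Condition (S1.2) is the subgradient form of the stopping test in [2]. Suppose that $\nabla f_k$ has Lipschitz modulus $L$. Then the point

$$x_k+t(\hat x_k-x_k),\qquad t=\min\{1,(r_0L)^{-1},\Delta_k/(r_0h_k)\}, \tag{8}$$

reduces the model by at least $t\Gamma_k/2$, and hence satisfies A1. If $\tau_k>0$, proximal gradient steps with step size $1/L$, started from this point and truncated at the boundary, satisfy S1 after finitely many iterations. The model need not be convex.

For the remainder of the paper, we use the notation

$$e_k:=\|x_k-\bar x\|,\qquad E_k:=(F(x_k)-F(\bar x))^{1/2},\qquad v_k:=(x_k^+-x_k)/t_k,$$

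$$\delta_k:=\operatorname{dist}(w(x_k),Z_k),\qquad\delta_k^+:=\operatorname{dist}(w(x_k^+),Z_k),\qquad\chi_k:=\operatorname{dist}(Sv_k,Z_k).$$

**Lemma 4** *Let P1–P3, P5, M1–M2 and A1–A2 hold, and let $x_k\in U$.*

*(a) If $\hat x_k\in U$, then $E_k^2\lesssim\Gamma_k$.*

*(b) If $x_k^+\in U$ satisfies (S1.2), then $h_k\lesssim t_k$.*

*(c) If $x_k^+\in U$, then*

$$\operatorname{dist}(w(x),Z_{k+1})\lesssim\kappa_{\rm obj}^{1/2}t_k^\zeta\qquad\text{for }x\in\{x_k,x_k^+\}, \tag{9}$$

$$|\mathrm{ared}_k-\mathrm{cred}_k|\lesssim t_k^{2\zeta-2}\,\mathrm{pred}_k, \tag{10}$$

$$\operatorname{dist}(Sv_k,Z_{k+1})\lesssim e_k+t_k+\kappa_{\rm obj}^{1/2}t_k^{\zeta-1}. \tag{11}$$

*Proof* (a) By M1, M2 and (5), we have $\|g_k-\nabla f(x_k)\|\lesssim h_k$. Thus, $(x_k-\hat x_k)/r_0-g_k+\nabla f(\hat x_k)$ is an element of $\nabla f(\hat x_k)+\partial\phi(\hat x_k)$ of norm $O(h_k)$. Lemma 2 gives $F(\hat x_k)-F(\bar x)\lesssim h_k^2$. The claim follows because $F(x_k)-F(\hat x_k)=\Gamma_k+O(h_k^2)$ and $h_k^2\lesssim\Gamma_k$.

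(b) We have $x_k^+=\operatorname{Prox}_{r_0\phi}(x_k^++r_0\xi_k-r_0\nabla f_k(x_k^+))$. Nonexpansivity of the proximity operator, M1 and Lemma 1 give

$$r_0h_k\le t_k+\|x_k^+-\hat x_k\|\le2t_k+r_0\|\xi_k\|+r_0\|\nabla f_k(x_k^+)-g_k\|\le\tfrac12r_0h_k+O(t_k).$$

(c) The bound (9) follows from A2, and (10) follows from A2 and (5). Combining (9) with (4) and dividing by $t_k$ gives (11). □

## 5 Local Convergence Analysis

We refer to P1–P5, M1–M2, A1–A2 and S1 as the *standing assumptions*. Our first result shows that only boundedly many short steps can reduce the radius.

**Theorem 1** *Under the standing assumptions, there are structural constants $R_0\in(0,1]$ and $N$ with the following property. Suppose that $e_k\le R_0$ for all $k\ge K$, and call an iteration $k\ge K$ short if $t_k\le R_0$. Then at most $N$ short iterations have $\rho_k<\eta_2$, and every short iteration with $\rho_k\ge\eta_1$ has $\mathrm{ared}_k>0$. Consequently,*

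$$\Delta_k\ge\gamma_1^{N+1}\min\{\Delta_K,R_0\}\qquad\forall\,k\ge K. \tag{12}$$

*Proof* We choose a small $\epsilon\in(0,1)$ and then a small $R_0\le\epsilon$, so that in particular short trial points lie in $U$. The implied constants below do not depend on these choices.

By (11), we can arrange that $\operatorname{dist}(Sv_j,Z_{j+1})\le\epsilon/2$ for all short $j$. If $j<k$ are short and $\chi_k>\epsilon$, then $Z_{j+1}\subseteq Z_k$ gives $\|Sv_k-Sv_j\|>\epsilon/2$. Choose $i$ with $\sigma_{i+1}\le\epsilon/8$, and project onto the first $i$ left singular vectors of $S$. The vectors $Sv_k$ with $k$ short and $\chi_k>\epsilon$ then become an $\epsilon/4$-separated subset of a ball of radius $\sigma_1$ and dimension at most $i$. There are at most $(1+8\sigma_1/\epsilon)^i$ of them. Let $N$ be an integer that exceeds this number by at least one.

Now let $k$ be a short iteration, other than the first one, with $\chi_k\le\epsilon$. We show that $\rho_k\ge\eta_2$. Applying (9) at an earlier short iteration and using the Lipschitz continuity of $w$, we find that $\delta_k\lesssim R_0$. Set $b_k:=\min\{h_k,\Delta_k\}$. By this bound and M2, every $x$ on the segment from $x_k$ to $x_k^+$ satisfies

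$$\operatorname{dist}(w(x),Z_k)\lesssim\min\{R_0,\,b_k+t_k\}.$$

Integrating (6) and M1 along the segment yields

$$|\mathrm{ared}_k-\mathrm{pred}_k|\lesssim(b_k+t_k)(\chi_k+R_0)t_k+t_k^3\lesssim\epsilon\,(b_k^2+t_k^2). \tag{13}$$

We claim that $b_k^2+t_k^2\lesssim\mathrm{pred}_k$. If $\Delta_k\le h_k$, this follows from A1, since $\mathrm{pred}_k\gtrsim h_k\Delta_k\ge\Delta_k^2$. If $\Delta_k>h_k$, then $\mathrm{pred}_k\gtrsim\Gamma_k\gtrsim b_k^2$. Because $\bar x=\operatorname{Prox}_{r_0\phi}(\bar x-r_0\nabla f(\bar x))$, we have $\|\hat x_k-\bar x\|\lesssim e_k+\delta_k\lesssim R_0$, so Lemma 4(a) applies for small $R_0$. By (7), (13) and $\mathrm{pred}_k>0$,

$$t_k^2\lesssim E_k^2+F(x_k^+)-F(\bar x)=2E_k^2-\mathrm{ared}_k\lesssim\Gamma_k+\epsilon\,(b_k^2+t_k^2).$$

For small $\epsilon$, this gives $t_k^2\lesssim\Gamma_k$ and proves the claim.

The claim, (10) and (13) imply that $|\rho_k-1|\lesssim\epsilon+R_0^{2\zeta-2}$. Hence, $\rho_k\ge\eta_2$ for suitable $\epsilon$ and $R_0$. For small $R_0$, (10) also shows that $\mathrm{ared}_k\ge\frac12\eta_1\mathrm{pred}_k$ at every short iteration with $\rho_k\ge\eta_1$. Up to this point, we have not used Steps 4–6 of Algorithm 1.

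Finally, an iteration $j$ that is not short leaves $\Delta_{j+1}\ge\gamma_1t_j>\gamma_1R_0$. The short iterations reduce the radius at most $N$ times, each time by a factor no smaller than $\gamma_1$. This proves (12). □

Our rates are stated under the condition

$$\Delta_{\min}\le\Delta_K\le\Delta_{\max}\qquad\text{and}\qquad e_k\le R\quad\forall\,k\ge K. \tag{14}$$

**Corollary 1** *Let the standing assumptions hold and fix $0<\Delta_{\min}\le\Delta_{\max}$. There are $R_1>0$ and $N_1$, depending only on $\Delta_{\min}$, $\Delta_{\max}$ and structural constants, such that (14) with $R\le R_1$ implies the following. At most $N_1$ iterations $k\ge K$ are rejected, and every accepted one satisfies (S1.2) and decreases $F$.*

*If $x_k\to\bar x$, then there are $\Delta_{\min}$ and $\Delta_{\max}$ such that, for each $R>0$, (14) holds for all large $K$.*

*Proof* Let $\Delta_*:=\gamma_1^{N+1}\min\{\Delta_{\min},R_0\}$ and $R_1:=\Delta_*/(4\gamma_3)$. An accepted step has $\gamma_3t_k\le2\gamma_3R<\Delta_*\le\min\{\Delta_k,R_0\}$. It is therefore short, violates (S1.1), and does not increase the radius. Each rejection multiplies the radius by at most $\gamma_2$, so there are at most $\ln(\Delta_{\max}/\Delta_*)/\ln(1/\gamma_2)$ rejections.

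If $x_k\to\bar x$, choose $K_0$ with $e_k\le R_0$ for $k\ge K_0$. The later radii are bounded below by (12) and above by $\max\{\Delta_{K_0},2\gamma_3R_0\}$. □

In the next lemma and in the proofs of Theorems 2 and 3, we delete the rejected iterations and renumber the accepted iterations from $K$ onward as $k=0,1,2,\ldots$. Then $x_{k+1}=x_k^+$ and $\{E_k\}$ is nonincreasing. Since the spaces are nested, (9) and (11) remain valid. We set

$$\chi_k':=\operatorname{dist}(Sv_{k+1},Z_k)\ge\chi_{k+1}.$$

The quantities $\chi_k$ and $\chi_k'$ are the two factors mentioned in the introduction.

**Lemma 5** *Let the standing assumptions and (14) hold with $R\le R_1$. Then, for $k\ge0$,*

$$e_k+t_k\lesssim E_k,\qquad h_k+\delta_k^++E_{k+1}\lesssim t_k, \tag{15}$$

$$\delta_k^+\lesssim\delta_k+(\chi_k+E_k)\,t_k, \tag{16}$$

$$E_{k+1}\lesssim(\chi_k'+\tau_{k+1}+E_k)\,\delta_k^++\tau_kt_k+\kappa_{\rm mod}t_k^2+(t_k\delta_{k+1})^{1/2}. \tag{17}$$

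*Proof* The first part of (15) follows from (7) and $t_k\le e_k+e_{k+1}$. Together with (4), it gives (16). Lemma 4(b) gives $h_k\lesssim t_k$, and M2 then gives $\delta_k^+\lesssim\delta_k+t_k\lesssim t_k$.

Set $q_k:=\tau_kt_k+\kappa_{\rm mod}t_k^2$ and

$$\xi:=\xi_k+\nabla f(x_{k+1})-\nabla f_k(x_{k+1})\in\nabla f(x_{k+1})+\partial\phi(x_{k+1}).$$

By (S1.2) and M1, $\xi=\nabla f(x_{k+1})-\nabla f_{Z_k}(x_{k+1})+O(q_k)$. Hence, (5) and (7) give

$$E_{k+1}\lesssim q_k+\delta_k^+, \tag{18}$$

which completes the proof of (15). Using (6) with $v=x_{k+1}-\bar x$ in place of (5), we obtain

$$E_{k+1}^2\lesssim q_kE_{k+1}+\delta_k^+\big[\operatorname{dist}(S(x_{k+1}-\bar x),Z_k)+E_kE_{k+1}\big]. \tag{19}$$

Now write $x_{k+1}-\bar x=-t_{k+1}v_{k+1}+(x_{k+2}-\bar x)$. Applying (15), (16) and (18) at index $k+1$ shows that

$$\operatorname{dist}(S(x_{k+1}-\bar x),Z_k)\lesssim\chi_k't_{k+1}+E_{k+2}\lesssim(\chi_k'+\tau_{k+1}+E_k)E_{k+1}+\delta_{k+1}.$$

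Substituting this into (19) and using $\delta_k^+\lesssim t_k$ gives

$$E_{k+1}^2\lesssim\big[q_k+(\chi_k'+\tau_{k+1}+E_k)\delta_k^+\big]E_{k+1}+t_k\delta_{k+1},$$

which implies (17). □

We can now prove superlinear convergence without exact gradients or accurate Hessians.

**Theorem 2** *Let the standing assumptions hold, and suppose that $x_k\to\bar x$ and $\tau_k\to0$. Then the radii are bounded away from zero, all but finitely many steps are accepted, and*

$$\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|).$$

*Proof* The first two claims follow from Theorem 1 and Corollary 1. Let $Z_\infty$ be the closure of $\bigcup_kZ_k$, and let $P_k$ and $P_\infty$ be the orthogonal projections onto $Z_k$ and $Z_\infty$. Since $P_k\to P_\infty$ pointwise and $S$ is compact, $\|(P_\infty-P_k)S\|\to0$. Together with (11), this gives

$$\chi_k'\le\operatorname{dist}(Sv_{k+1},Z_\infty)+\|(P_\infty-P_k)S\|\to0 .$$

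By (15) and (9), we have $E_k\to0$, $\delta_k^+\lesssim t_k$ and $(t_k\delta_{k+1})^{1/2}\lesssim t_k^{(1+\zeta)/2}$. Thus, (17) yields $e_{k+1}\lesssim E_{k+1}=o(t_k)$. Since $t_k\le e_k+e_{k+1}$, it follows that $e_{k+1}=o(e_k)$. □

Our main result quantifies this convergence.

**Theorem 3** *Let the standing assumptions hold with $\tau_k\le\tau h_k^\alpha$ for some $\tau,\alpha>0$, and fix $0<\Delta_{\min}\le\Delta_{\max}$. In each of the following cases, there are $R,C,c>0$, depending only on $\tau$, $\alpha$, $\Delta_{\min}$, $\Delta_{\max}$ and structural constants, such that (14) implies the stated bound for all $n\ge1$.*

*1. If $\sigma_j=\sigma_1j^{-a}$ with $a>0$, then*

$$\|x_{K+n}-\bar x\|\le C^n(n!)^{-2a}.$$

*2. If $\sigma_j=0$ for $j>d$, where $d\ge1$, then*

$$\|x_{K+n}-\bar x\|\le C\exp(-c\,\omega^n),\qquad\text{where }\omega>1\text{ solves}\quad\omega-1=\beta(\omega^{-d}+\omega^{-2d}).$$

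*Here, $\beta=1$ for the snapshot version with $\alpha\ge2$, and $\beta=\min\{\frac12,\frac\alpha2,\frac{\zeta-1}4\}$ otherwise. In particular, these bounds hold for some $K$ whenever $x_k\to\bar x$.*

*Proof* We first derive a product bound that is common to both cases. Define

$$u_0:=R,\qquad u_{k+1}:=\max\{E_{k+1},u_k^{1+2\beta}\},\qquad\nu_k:=u_k^\beta .$$

Since $t_0\le2R$, (15) gives $u_1\lesssim R$ and $t_k\lesssim u_k$ for $k\ge0$. We take $R\le R_1$ so small that $u_1\le1$. Then $\{u_k\}_{k\ge1}$ is nonincreasing. We claim that

$$u_{k+1}\lesssim(\chi_k+\nu_k)(\chi_k'+\nu_k)\,u_k\qquad\text{and}\qquad\operatorname{dist}(Sv_k,Z_{k+1})\lesssim\nu_k\qquad\forall\,k\ge1, \tag{20}$$

where the implied constants may now depend on $\tau$ and $\alpha$, but not on $R$.

For either value of $\beta$, we have $\tau_{k+1}+E_k\lesssim\nu_k$ and $\tau_kt_k+\kappa_{\rm mod}t_k^2+u_k^{1+2\beta}\lesssim\nu_k^2u_k$. If $\beta=1$, then $\delta_k=\delta_{k+1}=\kappa_{\rm obj}=0$. Otherwise, $(1+\beta)(1+2\beta)\le1+4\beta\le\zeta$, and (9) gives

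$$\delta_k\lesssim u_{k-1}^\zeta\le\nu_ku_k,\qquad(t_k\delta_{k+1})^{1/2}\lesssim u_k^{(1+\zeta)/2}\le\nu_k^2u_k,\qquad t_k^{\zeta-1}\lesssim\nu_k .$$

In both cases, (20) follows from (11), (16) and (17).

Let $J_n:=\{1,\ldots,n\}$, and let $J_n^{\rm o}$ and $J_n^{\rm e}$ be its odd and even parts. Let $y_k$ be the projection of $Sv_k$ onto $Z_{k+1}$, so that $\|y_k-Sv_k\|\lesssim\nu_k$. We apply Lemma 3 three times, with a fixed multiple of $\nu_k$ as the error bound. On $J_n$, we use the triples $(v_k,Z_k,y_k)$, which bounds the product of the factors $\chi_k+\nu_k$. On each of $J_n^{\rm o}$ and $J_n^{\rm e}$, we use the triples $(v_{k+1},Z_k,y_{k+1})$, which bounds the product of the factors $\chi_k'+\nu_k$. The latter triples are admissible because $y_{k+1}\in Z_{k+2}$ and $\nu_{k+1}\le\nu_k$. Multiplying the inequalities (20), we arrive at

$$u_{n+1}\le C_1^n\,\Pi(J_n)\,\Pi(J_n^{\rm o})\,\Pi(J_n^{\rm e})\,u_1, \tag{21}$$

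where $C_1\ge1$ does not depend on $R$.

*Case 1.* Let $\epsilon:=(2C_1)^{-1/2}$, and reduce $R$ so that $\nu_1\le\epsilon$. Since $\sigma_j\to0$, there is $C_2$ with $\sigma_1\cdots\sigma_i\le C_2\epsilon^i$ for all $i\ge0$. Hence, $\Pi(J)\le C_2\epsilon^{|J|}$, and (21) gives $u_{n+1}\le C_2^32^{-n}$. In particular, there is $C_3$ with $\max\{\sigma_j,\nu_j\}\le C_3j^{-a}$ for all $j\ge1$. If $|J|=m$, it follows that

$$\Pi(J)\le C_3^m\max_{0\le i\le m}\big(i!\,(m-i)!\big)^{-a}\le(2^aC_3)^m(m!)^{-a}.$$

Since $\lceil n/2\rceil!\,\lfloor n/2\rfloor!\ge2^{-n}n!$, a second application of (21) gives

$$u_{n+1}\le(8^aC_1C_3^2)^n(n!)^{-2a}.$$

*Case 2.* Only sets with $|I|\le d$ contribute to $\Pi(J)$. Since the $\nu_j$ are nonincreasing and at most one, (21) gives, for some $C_4\ge1$,

$$u_{n+1}\le C_4^n\,u_1\prod_{j=1}^{n-d}\nu_j\prod_{j=1}^{n-2d}\nu_j\qquad\forall\,n\ge0 .$$

Set $c_1:=(\ln C_4)/(2\beta)$ and $\ell_j:=\ln(1/u_j)-c_1$. Reduce $R$ so that $\ln(1/u_1)\ge1+(1+3d\beta)c_1$. The two products together have at least $2n-3d$ factors, so

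$$\ell_{n+1}\ge1+\beta\sum_{j=1}^{n-d}\ell_j+\beta\sum_{j=1}^{n-2d}\ell_j\qquad\forall\,n\ge0 .$$

Let $c_2:=(\omega-1)/(2\beta\omega)$, and suppose that $\ell_j\ge c_2\omega^j$ for $1\le j\le n$. For every integer $m$, we have $\sum_{j=1}^m\omega^j\ge(\omega^{m+1}-\omega)/(\omega-1)$, where empty sums are zero. Therefore,

$$\ell_{n+1}\ge1+c_2\,\omega^{n+1}\,\frac{\beta(\omega^{-d}+\omega^{-2d})}{\omega-1}-\frac{2\beta\omega c_2}{\omega-1}=c_2\,\omega^{n+1}.$$

By induction, $u_n\le\exp(-c_2\omega^n)$ for all $n\ge1$.

To conclude, we restore the at most $N_1$ rejected iterations. In the original numbering, $e_{K+n}\lesssim u_{n-N_1}$ for $n>N_1$, and $e_{K+n}\le1$ for all $n$. This shift changes only $C$ and $c$. □

In case 1, accuracy $\varepsilon$ is reached within

$$\Big(\frac1{2a}+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

iterations. In case 2, $O(\ln\ln(1/\varepsilon))$ iterations suffice, and $\omega=1+(1+o(1))(\ln d)/d$ as $d\to\infty$ with $\beta$ fixed. For $\beta=1$, the orders for $d=1,2,10$ are approximately $1.84$, $1.57$ and $1.20$. For every $d$, this order exceeds the multipoint secant order quoted in the introduction, and it requires no general position assumption. We do not claim that it is optimal.

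When the assumptions hold on all of $\operatorname{dom}\phi$, the bounds for the snapshot version are global.

**Corollary 2** *Consider the snapshot version under the assumptions of Theorem 3, and suppose that $\operatorname{dom}\phi\subseteq U$. Then, for every initial guess, the bounds in Theorem 3 hold for $\|x_n-\bar x\|$, $n\ge1$, without assuming (14). The constants depend only on $\tau$, $\alpha$, $\Delta_1$, an upper bound for $E_1$, and structural constants.*

*Proof* Lemma 4(a), A1 and $h_k^2\lesssim\Gamma_k$ give $\mathrm{pred}_k\gtrsim E_k\min\{E_k,\Delta_k\}$. Moreover, $\mathrm{cred}_k=\mathrm{ared}_k$, and (5) gives $|\mathrm{ared}_k-\mathrm{pred}_k|\lesssim\Delta_k^2$. Hence, $\{E_k\}$ is nonincreasing, and there is a structural constant $c_0>0$ such that $\rho_k\ge\eta_2$ whenever $\Delta_k\le c_0E_k$.

Let $K(\epsilon)$ be the first index with $E_k\le\epsilon$. Up to that index, $\Delta_k\ge\min\{\Delta_1,\gamma_1c_0\epsilon\}$, so each accepted step reduces $E_k^2$ by a fixed amount. The radius never exceeds $\Delta_{\max}:=\max\{\Delta_1,\gamma_3\operatorname{diam}U\}$, so the number of consecutive rejections is also bounded. Thus, $K(\epsilon)$ is bounded in terms of $\epsilon$ and the stated quantities.

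Taking $\epsilon=(\lambda/2)^{1/2}R_0$ and using (7) and (12), we obtain a lower bound $\Delta_{\min}$ for all radii. Let $R$ be given by Theorem 3. Then (14) holds at the bounded index $K((\lambda/2)^{1/2}R)$, and the result follows by adjusting the constants. □

Our last result shows that the exponent in case 1 is sharp and, for $a=0$, that Theorem 2 fails without P4. The construction is a weighted form of the classical tridiagonal example [25, Sect. 2.1].

**Theorem 4** *For each $a\ge0$, there is a strongly convex quadratic problem with $\phi=0$ that satisfies P1–P3 and P5 and, if $a>0$, satisfies P4 with $\sigma_j=2j^{-a}$. On this problem, a run of the snapshot version with $x_1=0$ and exact subproblem solutions converges to $\bar x$ and satisfies*

$$\|x_k-\bar x\|\ge3^{-k}(k!)^{-2a}\qquad\forall\,k\ge1 .$$

*The same lower bound holds for every sequence with $x_1=0$ and $x_{k+1}\in\operatorname{span}\{\nabla f(x_1),\ldots,\nabla f(x_k)\}$.*

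*Proof* Let $X=W=\ell^2$, with coordinates written as superscripts, and define

$$(Tx)^{(j)}:=j^{-a}(x^{(j)}-x^{(j+1)}),\qquad\psi(x):=\tfrac12\|x\|^2-x^{(1)},\qquad\mathcal L(x,w):=\langle Tx,w\rangle-\tfrac12\|w\|^2 .$$

For any closed subspace $Z$ with orthogonal projection $P_Z$, we have $w_Z(x)=P_ZTx$ and $f_Z(x)=\psi(x)+\frac12\|P_ZTx\|^2$. Thus, $S=T$, and the stated assumptions hold on every ball $U$ about the minimizer $\bar x$.

Replacing the coordinates of $x$ by their absolute values does not increase $f$, so $\bar x\ge0$. The equation $\nabla f(\bar x)=0$ then gives $2\bar x^{(1)}\ge1$ and $3\bar x^{(j)}\ge(j-1)^{-2a}\bar x^{(j-1)}$ for $j\ge2$. Hence, $\bar x^{(k)}\ge3^{-k}(k!)^{-2a}$.

Take $Z_1=\{0\}$ and $Z_{k+1}=Z_k+\operatorname{span}\{Tx_k^+\}$. Exact subproblem solutions satisfy A1 and S1 with $\tau_k=0$, and $x_k\to\bar x$ by [2, Cor. 1], since $f$ is strongly convex and the models are uniformly smooth with exact gradients. Let $X_j$ denote the sequences supported on the first $j$ coordinates. Suppose that $x_k\in X_{k-1}$ and $Z_k\subseteq X_{k-1}$. Then $P_{Z_k}Tx$ depends only on the first $k$ coordinates of $x$, so the solution of (3) lies in $X_k$, as does $Tx_k^+$. By induction, $x_k\in X_{k-1}$ for all $k$, and therefore $\|x_k-\bar x\|\ge\bar x^{(k)}$. The last claim follows in the same way from $\nabla f(X_{k-1})\subseteq X_k$. □

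## 6 Applications

### 6.1 Sparse Control of a Semilinear PDE

Let $\Omega\subset\mathbb R^m$, $m\le3$, be a bounded domain. Let $u_{\rm d}\in L^2(\Omega)$, $\mu>0$, $\mu'\ge0$, and let $\underline b<\overline b$ be real numbers. Consider

$$\min_{x\in L^2(\Omega)}\;\tfrac12\|u(x)-u_{\rm d}\|_{L^2}^2+\tfrac\mu2\|x\|_{L^2}^2+\mu'\|x\|_{L^1}\qquad\text{subject to}\qquad\underline b\le x\le\overline b, \tag{22}$$

where $u(x)\in H_0^1(\Omega)$ solves $-\Delta u+u^3=x$. We let $\phi$ consist of the $L^1$ term and the indicator of the bounds. The reduced-basis method discretizes the state and adjoint equations on the space $V_k$ spanned by the states and adjoints at $x_1,x_1^+,\ldots,x_{k-1}^+$. This is the snapshot version with $Z_k=V_k\times V_k$, and $\dim V_k\le2k$.

Let $\mathrm d\phi(\bar x;\cdot)$ be the lower semicontinuous hull of the directional derivative of $\phi$ at a critical point $\bar x$. The standard second-order sufficient condition is

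$$\langle\nabla^2f(\bar x)v,v\rangle>0\qquad\text{for all }v\ne0\text{ with }\langle\nabla f(\bar x),v\rangle+\mathrm d\phi(\bar x;v)\le0. \tag{23}$$

**Corollary 3** *Apply the reduced-basis method to (22) with $\tau_k\le\tau h_k^\alpha$ for some $\tau,\alpha>0$. If the iterates converge to a critical point satisfying (23), then they converge q-superlinearly and $\|x_k-\bar x\|_{L^2}\le C^k(k!)^{-2/m}$ for some $C$.*

*Proof* Let $W=H_0^1(\Omega)^2$, let $\mathcal Z$ consist of the spaces $V\times V$ with $V$ closed, let $\psi(x)=\frac\mu2\|x\|_{L^2}^2$, and set

$$\mathcal L(x,(u,p)):=\tfrac12\|u-u_{\rm d}\|_{L^2}^2-\int_\Omega(\nabla u\cdot\nabla p+u^3p-xp).$$

Since $H_0^1(\Omega)\subset L^4(\Omega)$, this is a continuous polynomial. The state operator is strongly monotone and Lipschitz on bounded sets, and the adjoint operator $-\Delta+3u^2$ is coercive. Hence, the Galerkin solutions exist and are bounded for $x\in U$, uniformly in $V$. Céa's lemma and the usual energy estimates, applied first to $u$ and then to $p$, give the two inequalities in P3. After exchanging its rows, $H$ is block triangular with uniformly invertible diagonal blocks. This verifies P2 and P3.

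The singular values of $B$ are $\lambda_j^{-1/2}$, where $\lambda_j\ge c_\Omega\,j^{2/m}$ are the Dirichlet eigenvalues of $-\Delta$. Thus, P4 holds with $a=1/m$.

We verify P5 on a small ball by the standard argument for Legendre forms [26]. If P5 fails on every ball, there are $s_n\downarrow0$ and unit vectors $z_n\rightharpoonup z$ such that

$$D_n+s_n^2\langle\nabla^2f(\bar x)z_n,z_n\rangle\le o(s_n^2),\qquad D_n:=s_n\langle\nabla f(\bar x),z_n\rangle+\phi(\bar x+s_nz_n)-\phi(\bar x)\ge0 .$$

Then $D_n/s_n\to0$, and weak lower semicontinuity gives $\langle\nabla f(\bar x),z\rangle+\mathrm d\phi(\bar x;z)\le0$. Since $\nabla^2f(\bar x)=\mu I+B^*S$ with $B^*S$ compact, we also obtain $\mu+\langle B^*Sz,z\rangle\le0$. Hence, $z\ne0$ and, because $\|z\|\le1$, $\langle\nabla^2f(\bar x)z,z\rangle\le0$. This contradicts (23). Theorems 2 and 3 now apply. □

The constants in P2–P4 remain valid if $H_0^1(\Omega)$ is replaced by any conforming finite element space. If the cubic term is omitted, then P5 holds everywhere with $\lambda=\mu$. In that case, Corollary 2 gives the bound $C^k(k!)^{-2/m}$ from the first iteration, with a single constant $C$ for all meshes and all feasible initial guesses. Theorem 4 concerns the whole class of problems, and a particular PDE may admit a larger exponent.

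### 6.2 Eigenvalue Optimization

Let $A(x)$, $x\in\mathbb R^d$, be bounded self-adjoint operators on a real Hilbert space $\mathcal H$, and suppose that $A$ has a locally Lipschitz second derivative. For a closed subspace $V$, set

$$f_V(x):=\sup\{\langle A(x)v,v\rangle\,|\,v\in V,\ \|v\|=1\},\qquad f:=f_{\mathcal H}.$$

Let $\phi$ satisfy P1. The basic greedy subspace method [14] takes $x_{k+1}$ to be a minimizer of $f_{V_k}+\phi$ and obtains $V_{k+1}$ by adding to $V_k$ an eigenvector for $f(x_{k+1})$. We show that it converges superlinearly for every $d$, without auxiliary points.

**Corollary 4** *Suppose that the greedy iterates converge to $\bar x$ without reaching it, that $f(\bar x)$ is a simple isolated eigenvalue of $A(\bar x)$, and that P5 holds near $\bar x$. Then the convergence is q-superlinear, and its r-order is at least the root $\omega>1$ of $\omega-1=\omega^{-d}+\omega^{-2d}$.*

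*Proof* Let $W=\mathcal H\times\mathbb R$, $\psi=0$ and

$$\mathcal L(x,(v,s))=\langle A(x)v,v\rangle-s(\|v\|^2-1).$$

Let $\mathcal Z$ consist of the closed spaces $V\times\mathbb R$ with $V\supseteq V_K$, where $K$ is large, and take $U$ small. For $x\in U$, the leading unit eigenvector $v(x)$ is then close to every such $V$.

By the min–max principle, the compression of $A(x)$ to $V$ has a simple leading eigenvalue with a spectral gap that is uniform in $V$ and $x$. Let $w_Z(x)=(v_V(x),f_V(x))$ be the leading eigenpair, with the sign chosen so that $v_V(x)$ is near $v(\bar x)$. The gap makes $w_Z$ uniformly Lipschitz and $H$ invertible. The standard Rayleigh–Ritz bounds

$$\|v(x)-v_V(x)\|^2\le C\,(f(x)-f_V(x))\le C'\operatorname{dist}(v(x),V)^2$$

give quasi-optimality. Thus, P2–P4 hold, and $S$ has rank at most $d$.

Set $x_k^+=x_{k+1}$ and $\Delta_k=1$. For large $k$, condition S1 holds with $\tau_k=0$, and A1 holds by comparison with the point (8). The first part of the proof of Theorem 1, which does not use the update rules, shows that $\rho_k\ge\eta_2$ for all but finitely many $k$. A tail of the greedy sequence is therefore a run of the snapshot version with constant radius. Theorems 2 and 3 apply with $\beta=1$. □
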